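# How far can a vocabulary learning bias fall? Sharp thresholds for arbitrary lexicons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Children who hear a new word tend to attach it to a meaning that has no name yet. Carrera-Casado and Ferrer-i-Cancho showed that this bias can be reversed in an information theoretic model with two parameters: $\lambda$, the weight of mutual information in the cost of communication, and $\phi$, the exponent that turns degrees into probabilities. They analyzed lexicons without synonyms. Here we determine how far the reversal can go in the same model, when a new word receives one link and the lexicon is any finite bipartite graph. For every $\phi>0$ we find the exact interval of $\lambda$ in which every lexicon keeps the bias against at least one named meaning. For each $\lambda$ outside it, we construct lexicons in which every named meaning is a cheaper target than an unnamed one. The upper end of the interval is $(2\phi+1)/(3\phi+2)$. The lower end is set by one-to-one lexicons when $\phi\le1$ and jumps to $1/2$ when $\phi>1$. At $\phi=1$, the value associated with Zipf's meaning-frequency law, the interval is $[0.1789\ldots,3/5]$. The guarantee of one meaning cannot be raised to two. We also show that some arbitrarily large lexicons keep the bias against all meanings for all $\lambda$, so size alone does not force its fall.

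**Keywords:** vocabulary learning · mutual exclusivity · information theory · bipartite graphs · Zipfian laws

## 1 Introduction

A learner who meets an unknown word can take it as the name of something unnamed or as another name for something familiar. Young children favor the first option, a preference known as mutual exclusivity (Markman and Wachtel 1988). The preference is weaker in infants exposed to several languages (Houston-Price et al. 2010; Byers-Heinlein and Werker 2013), and older children apply it flexibly (Kalashnikova et al. 2016). A theory of the bias should therefore say when it can be lost and how much of it must remain. We address the second question for a theory based on communicative efficiency.

### 1.1 A family of probabilistic models

The models that concern us represent a lexicon as a bipartite graph, the *skeleton*, that links forms (words) to counterparts (meanings). Probabilities are computed from the skeleton. Its cost is
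$$\Omega=-\lambda I(S,R)+(1-\lambda)H(S),\qquad 0\le\lambda\le1,$$
where $H(S)$ is the entropy of forms and $I(S,R)$ is the mutual information between forms and counterparts. The family was introduced to study Zipf's rank-frequency law (Ferrer-i-Cancho and Solé 2003). The global minima of its early members are well understood (Ferrer-i-Cancho and Díaz-Guilera 2007; Dickman et al. 2012).

Ferrer-i-Cancho (2017) compared two ways of learning a form. Strategy $a$ links it to an unlinked counterpart, and strategy $b$ links it to a linked one. He proved that, when all links are equally likely and $\lambda>0$, strategy $a$ is cheaper for every skeleton and every target of strategy $b$.

Ferrer-i-Cancho and Vitevitch (2018) made the probability of a link proportional to the $\phi$-th power of the product of the degrees at its ends. Equally likely links correspond to $\phi=0$. In the absence of synonyms, $\phi=1$ gives Zipf's meaning-frequency law with exponent $1/2$.

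Carrera-Casado and Ferrer-i-Cancho (2021), hereafter CF, discovered that strategy $b$ can be cheaper once $\phi>0$. They derived formulae for two classes of skeleta: one-to-one mappings, and skeleta where counterpart degrees do not exceed one. The second class was explored numerically with power-law degrees. Its heatmaps contain a band of targets against which the bias persists, which led CF to predict that a given child is likely to show the bias for some targets. As far as we know, the sign of the cost difference has not been studied for general skeleta with $\phi>0$.

### 1.2 Overview of the present article

We say that the bias *collapses* in a skeleton if strategy $b$ is strictly cheaper than strategy $a$ whichever linked counterpart is chosen. This is the strongest form that the fall described by CF can take. We find exactly the pairs $(\phi,\lambda)$ for which a collapse is possible.

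Section 2 presents the model and a formula for the cost difference in any skeleton. Section 3 states the results, and Section 4 discusses their consequences and limits. The proofs are in Appendices A–D. They are analytic and use only elementary inequalities.

## 2 The mathematical model

The model and its terminology are those of CF. Logarithms are natural, and $\phi>0$ unless stated otherwise.

**Skeleton.** A skeleton is a finite simple bipartite graph with at least one link between forms $s_i$ and counterparts $r_j$. We write $i\sim j$ for a link, $\mu_i$ for the degree of $s_i$ and $\omega_j$ for the degree of $r_j$. An unlinked form and an unlinked counterpart are always available. Sums run over linked vertices only.

**Flesh.** A link $i\sim j$ has probability $(\mu_i\omega_j)^\phi/Z$, where $Z$ is the normalizing constant ($M_\phi$ in CF). Put
$$v_j=\omega_j^\phi,\qquad W_j=\sum_{i\sim j}\mu_i^\phi,\qquad m_j=\frac{W_j}{\omega_j}\ge1,\qquad V_i=\sum_{j\sim i}v_j .$$
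The weight of $s_i$ is $x_i=\mu_i^\phi V_i$ and the weight of $r_j$ is $y_j=v_jW_j$. Thus $Z=\sum_i x_i=\sum_j y_j$. Averages with respect to $p(s_i\mid r_j)$ are written
$$\langle X\rangle_j=\frac1{W_j}\sum_{i\sim j}\mu_i^\phi X_i .$$
In particular, the entropy of forms given $r_j$ is $h_j=\log W_j-\phi\langle\log\mu\rangle_j$.

**The cost of communication.** With $\beta=1-2\lambda$ we have $\Omega=\beta H(S)+\lambda H(S\mid R)$. Since $\sum_i x_i\log x_i=\sum_j y_j\langle\log x\rangle_j$, this becomes
$$\Omega=\beta\log Z+\bar\psi,\qquad \bar\psi=\sum_j\frac{y_j}{Z}\psi_j,\qquad \psi_j=\lambda h_j-\beta\langle\log x\rangle_j .\tag{1}$$

**The difference in the cost of learning a word.** Let $\Omega_a$ be the cost after strategy $a$, and let $\Omega_j$ be the cost after strategy $b$ with target $r_j$. Define $\Delta_j=\Omega_a-\Omega_j$. The bias *holds at* $r_j$ if $\Delta_j<0$ and is *reversed at* $r_j$ if $\Delta_j>0$. Note that $\Delta_j$ is an affine function of $\lambda$.

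### 2.1 $\Delta_j$ in an arbitrary skeleton

We drop the index $j$ from local quantities when the target is fixed. Put
$$u=(\omega+1)^\phi,\qquad d=u-v,\qquad \delta=dW+u-1>0 .$$
The normalizing constant becomes $Z+1$ after strategy $a$ and $Z_j=Z+1+\delta$ after strategy $b$. We also need
$$D(p,q)=p\log\frac pq-p+q,\qquad f(W)=(W+1)\log\Big(1+\frac1W\Big),\qquad T=\sum_{i\sim j}D(x_i+d\mu_i^\phi,\,x_i).$$

**Lemma 1.** *For every skeleton and every linked counterpart $r_j$,*
$$-Z_j\Delta_j=\delta\Big(\psi_j-\frac{Z}{Z+1}\bar\psi\Big)+G_j+\beta D(Z_j,Z+1),\tag{2}$$
*where*
$$G_j=\lambda\Big[u\big(f(W)+\phi\langle\log\mu\rangle\big)+h\Big]+\beta\Big[v-1-\log v-D(u,v)+(u-1)\Big\langle\log\frac xv\Big\rangle-T\Big].\tag{3}$$

The lemma reorganizes the update rules in Appendix A of CF. It separates a comparison between $r_j$ and the average counterpart from a local term $G_j$. The comparison can be removed by maximizing or averaging over targets.

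## 3 Results

### 3.1 The thresholds for collapse

Let $B=\phi\log2-1+2^{-\phi}>0$ and define
$$\lambda_-(\phi)=\begin{cases}\dfrac{B}{\log2+2B}&\text{if }0<\phi\le1,\\[2mm] \dfrac12&\text{if }\phi>1,\end{cases}\qquad\qquad \lambda_+(\phi)=\frac{2\phi+1}{3\phi+2}.$$

**Theorem 1.** *Let $\phi>0$ and $0\le\lambda\le1$.*

*(i) If $\lambda_-(\phi)\le\lambda\le\lambda_+(\phi)$, then every skeleton has a linked counterpart at which the bias holds.*

*(ii) Otherwise, there are skeleta with arbitrarily many links in which the bias is reversed at every linked counterpart.*

Part (i) is proved in Appendix B and part (ii) in Appendix C. Table 1 gives the thresholds for the positive values of $\phi$ plotted by CF.

| $\phi$ | 0.5 | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|
| $\lambda_-$ | ≈ 0.067 | ≈ 0.179 | 1/2 | 1/2 | 1/2 |
| $\lambda_+$ | 4/7 | 3/5 | 8/13 | 5/8 | 12/19 |

**Table 1.** The ends of the interval in which the bias cannot collapse.

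**The lower threshold.** The number $B/(\log2+2B)$ is the limit, as the number of links grows, of the boundary that CF computed for one-to-one mappings. Theorem 1 shows that this boundary is optimal among all skeleta on the side $\lambda\le1/2$ exactly when $\phi\le1$. In that range, no pattern of polysemy or synonymy can move it. When $\phi>1$, sufficiently polysemous forms move it all the way to $1/2$.

**The upper threshold.** One-to-one mappings keep the bias for all $\lambda\ge1/2$, so they give no hint of $\lambda_+$. Our construction uses two kinds of counterparts with many synonyms, one much heavier than the other, that share some of their forms. Informally, a new synonym for a light counterpart shifts probability towards rare forms, and a large $\lambda$ rewards this. The heavy counterparts are tuned to have a slightly smaller $\psi_j$, which makes them cheap targets as well. An averaging argument shows that no skeleton does better.

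### 3.2 The number of counterparts at which the bias holds

Theorem 1(i) promises a single counterpart. The next result shows that nothing more can be promised. It also shows that the opposite extreme occurs in arbitrarily large lexicons.

**Theorem 2.** *Let $\phi>0$.*

*(i) For every $\varepsilon>0$ there are arbitrarily large skeleta with a counterpart $r_*$ of probability less than $\varepsilon$ such that the bias is reversed at every other linked counterpart, simultaneously for all $\lambda\in[0,1]$.*

*(ii) Consider $k$ counterparts, each linked to its own $\omega$ forms of degree one. If $\omega$ is large enough in terms of $\phi$, and $k$ is large enough in terms of $\phi$ and $\omega$, the bias holds at every linked counterpart for all $\lambda\in[0,1]$. When $\phi=1$, this is true for all $\omega\ge3$ and all $k\ge1$.*

The proof is in Appendix D. For $\lambda\in[\lambda_-,\lambda_+]$, Theorem 1 implies that the skeleta of part (i) keep the bias at exactly one counterpart.

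## 4 Discussion

### 4.1 Vocabulary learning

CF inferred from power-law skeleta without synonyms that a learner is likely to retain the bias for some targets. Theorem 1 gives the exact range of parameters in which such a statement is true without any assumption on the lexicon. For $\phi=1$, a learner who reverses the bias at every named meaning must have $\lambda<0.179$ or $\lambda>3/5$. Theorem 2(i) warns that the surviving target may be very rare, so testing a sample of meanings may miss it.

CF also explained the weaker bias of polylinguals partly by their larger number of links. Theorem 2(ii) limits that explanation. At $\phi=1$, an idealized trilingual with three unambiguous names for every meaning keeps the whole bias, for every $\lambda$ and every vocabulary size. This does not conflict with the calculations of CF, which exclude synonyms. It shows that an account of polylinguals within the model must specify how the additional links are arranged.

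### 4.2 The role of $\phi$

The interval of Theorem 1 is discontinuous at the two values of $\phi$ that previous work has singled out. At $\phi=0$ the bias holds for all $\lambda\in(0,1]$, whereas $\lambda_+(\phi)\to1/2$ as $\phi\to0^+$. At $\phi=1$ the lower threshold jumps from about $0.179$ to $1/2$.

Both jumps require large lexicons. Each $\Delta_j$ is continuous in $\phi$, and there are finitely many skeleta with a given number of links. Hence, for fixed $\lambda>1/2$, the size of the smallest collapsing skeleton diverges as $\phi\to0^+$. The same happens as $\phi\to1^+$ for fixed $\lambda\in[\lambda_-(1),1/2)$.

### 4.3 Limitations

The theorems concern one learning step and put no bound on degrees. Our skeleta for $\lambda>\lambda_+$ are large and are not Zipfian, and we do not claim that a learner would reach them. Restricting attention to realistic lexicons preserves Theorem 1(i) and may widen the interval. The interval for a prescribed rank-frequency law remains to be found.

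## A The mathematical model in detail

### A.1 Elementary inequalities

We have $D(p,q)\ge0$, with equality only if $p=q$. For $q>0$ and $z\ge0$, Taylor's theorem gives
$$\frac{z^2}{2q}-\frac{z^3}{6q^2}\le D(q+z,q)\le\frac{z^2}{2q}.\tag{4}$$
The logarithmic mean lies between the geometric and arithmetic means, so for $w>0$,
$$\frac1{w+1/2}\le\log\Big(1+\frac1w\Big)\le\frac1{\sqrt{w(w+1)}}.\tag{5}$$
The first of these inequalities gives
$$f(w)\ge1+\tfrac12\log(1+1/w)>1.\tag{6}$$
The function $g(w)=f(w)+\log w=(w+1)\log(w+1)-w\log w$ is increasing, and $g(1)=2\log2$. Finally, direct expansion gives, for $p,v>0$,
$$D(p,1)=D(p,v)+(p-1)\log v-(v-1-\log v).\tag{7}$$

### A.2 Derivation of $\Delta_j$

Strategy $a$ adds a form and a counterpart of weight one and changes no other weight. By (1),
$$\Omega_a=\beta\log(Z+1)+\frac{Z}{Z+1}\bar\psi.\tag{8}$$

Under strategy $b$, the new form has weight $u$. Each form linked to $r_j$ gets the weight $x_i'=x_i+d\mu_i^\phi$, and the other forms keep $x_i'=x_i$. No old form changes its degree, so the other counterparts keep their weights and conditional entropies. The product $y_jh_j=vWh$ becomes
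$$u\big[(W+1)\log(W+1)-W\phi\langle\log\mu\rangle\big]=u\,[g(W)+Wh].$$
Writing $H_j$ for entropies after the change, we obtain
$$Z_jH_j(S\mid R)=ZH(S\mid R)+dWh+u\,g(W).\tag{9}$$
Since $p\log p-q\log q=(p-q)(1+\log q)+D(p,q)$, we also obtain
$$Z_jH_j(S)=Z_j\log Z_j-\sum_i x_i\log x_i-dW\big(1+\langle\log x\rangle\big)-T-u\log u .$$
Therefore
$$Z_j\Omega_j=\beta Z_j\log Z_j+Z\bar\psi+dW\psi_j+\lambda u\,g(W)-\beta(dW+T+u\log u).$$
Subtract $Z_j\Omega_a$, using $Z_j\log\frac{Z_j}{Z+1}=\delta+D(Z_j,Z+1)$ and $dW=\delta-(u-1)$. This yields (2) with
$$G_j=\lambda\big[u\,g(W)-(u-1)h\big]+\beta\big[(u-1)\langle\log x\rangle-D(u,1)-T\big].\tag{10}$$
Equation (3) follows from $g(W)-h=f(W)+\phi\langle\log\mu\rangle$ and (7) with $p=u$. This proves Lemma 1. ∎

### A.3 Disjoint copies and large degrees

Define $F_j=\delta_j(\psi_j-\bar\psi)+G_j$.

**Lemma 2.** *In the disjoint union of $k$ copies of a skeleton, $-Z_j\Delta_j\to F_j$ as $k\to\infty$. In particular, if all $F_j<0$, the bias collapses for all large $k$.*

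*Proof.* Taking copies multiplies $Z$ by $k$ and preserves $\delta_j$, $\psi_j$, $\bar\psi$ and $G_j$. The last term of (2) tends to zero by (4). ∎

**Lemma 3.** *Let $\kappa=2\lambda-1$ and*
$$\gamma_j=(1-\lambda)\phi\langle\log\mu\rangle-\kappa\langle\log(V/v)\rangle .$$
*Then*
$$\psi_j=(\lambda+\kappa\phi)\log\omega+\lambda\log m-\gamma_j.\tag{11}$$
*If $\omega\to\infty$ along a sequence of skeleta, while $\mu_i$ and $V_i/v$ stay bounded for $i\sim j$, then*
$$\frac{F_j}{\delta_j}=\psi_j-\bar\psi+\frac{1-\lambda+\gamma_j}{1+\phi m}+o(1).\tag{12}$$

*Proof.* Equation (11) follows from $W=\omega m$ and $x_i=\mu_i^\phi V_i$. In the limit, $v/u\to1$ and $d\omega/u\to\phi$, so $\delta/u=1+\phi m+o(1)$. By (4) and $x_i\ge\mu_i^\phi v$,
$$D(u,v)\le\frac{d^2}{2v}=o(u),\qquad T\le\frac{d^2W}{2v}=o(u).$$
Also $f(W)\to1$, and both $h\le\log\omega$ and $\log v$ are $o(u)$. Hence (3) gives
$$G_j/u=\lambda+\lambda\phi\langle\log\mu\rangle-\kappa-\kappa\langle\log(x/v)\rangle+o(1)=1-\lambda+\gamma_j+o(1).\qquad∎$$

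## B The survival of the bias

This appendix proves Theorem 1(i).

### B.1 The case $0<\phi\le1$ and $\lambda_-\le\lambda<1/2$

Here $\beta>0$, and the condition $\lambda\ge\lambda_-$ is equivalent to
$$\beta B\le\lambda\log2.\tag{13}$$
Choose $r_j$ with the largest $\psi_j$. We show that $\Delta_j<0$.

**Step 1: removing the global terms.** Put $z=\delta/(Z+1)$. Since $\bar\psi\le\psi_j$, the first term of (2) is at least $z\psi_j\ge-\beta z\langle\log x\rangle$. By (7),
$$D(Z_j,Z+1)=(Z+1)D(1+z,1)>D(1+z,1)\ge z\log v-(v-1-\log v).$$
Substituting in (2) and (3),
$$-Z_j\Delta_j>\lambda u\big(f(W)+\phi\langle\log\mu\rangle\big)-\beta\Big[D(u,v)+T-(u-1-z)\Big\langle\log\frac xv\Big\rangle\Big].\tag{14}$$

**Step 2: removing polysemy.** We claim that
$$T-(u-1-z)\langle\log(x/v)\rangle\le\omega D(u,v).\tag{15}$$
If all the forms of $r_j$ have degree one, then $x_i=v$ and equality holds.

Otherwise, $Z\ge2vm$. For $\omega\ge2$ this follows from $Z\ge y_j=v\omega m$. For $\omega=1$ it follows from $v=1$ and $Z\ge\mu_i^{1+\phi}\ge2m$, where $s_i$ is the only form of $r_j$.

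Concavity of $w\mapsto w^\phi$ gives $d\le\phi\le1$ and $d\omega\le u-1$. Thus $\delta\le(u-1)(m+1)$, and
$$z\le(u-1)\frac{m+1}{2vm+1}\le\frac{2(u-1)}{2v+1}.$$
Consequently
$$u-1-z\ge\rho\,d\omega,\qquad\text{where}\quad\rho=\frac{2v-1}{2v+1}\ge\max\Big\{\frac13,\frac{v-1}{2v}\Big\}.$$

Let $\sigma_i=1+(\mu_i-1)/v$. Every linked counterpart has degree at least one, so $V_i\ge v\sigma_i$ and $x_i/v\ge\mu_i^\phi\sigma_i$ for $i\sim j$. Both $\mu_i^\phi$ and $\log(\mu_i^\phi\sigma_i)$ increase with $\mu_i$. Chebyshev's sum inequality therefore gives
$$\omega\langle\log(x/v)\rangle\ge\sum_{i\sim j}(\phi\log\mu_i+\log\sigma_i).$$
It suffices to prove, for each $i\sim j$, that
$$D(x_i+d\mu_i^\phi,x_i)-D(u,v)\le\rho\,d\,(\phi\log\mu_i+\log\sigma_i).\tag{16}$$
Both sides vanish if $\mu_i=1$. If $\mu_i\ge2$, then (4) and $\mu_i^\phi\le\mu_i$ bound the left side by
$$\frac{d^2}{2v}\Big(\frac{\mu_i}{\sigma_i}-1\Big)+\frac{d^3}{6v^2}=d^2\,\frac{v-1}{2v}\Big(1-\frac1{\sigma_i}\Big)+\frac{d^3}{6v^2}.$$
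The first term is at most $\rho d\log\sigma_i$. The second is at most $d\phi/6\le\rho d\phi\log2$. This proves (16), and hence (15).

**Step 3: removing synonymy.** Let $\chi(w)=w-1+e^{-w}$. Then $B=\chi(\phi\log2)$ and $D(u,v)=u\,\chi(\phi\log(1+1/\omega))$. By (14) and (15), it remains to check that
$$\beta(\omega+1)\,\chi\big(\phi\log(1+1/\omega)\big)\le\lambda\big(f(W)+\phi\langle\log\mu\rangle\big).\tag{17}$$

If $\omega=1$, the left side is $2\beta B$ and the right side is $\lambda g(W)\ge2\lambda\log2$. Thus (13) gives (17).

If $\omega\ge2$, use $w^2/2-w^3/6\le\chi(w)\le w^2/2$ for $w\ge0$. Together with (5), this gives
$$(\omega+1)\,\chi\big(\phi\log(1+1/\omega)\big)\le\frac{\phi^2}{2\omega}\le\frac{\phi^2}4<\phi^2\Big(\frac{\log2}2-\frac{(\log2)^2}6\Big)\le\frac B{\log2}.$$
The constant in parentheses is $0.266\ldots$. By (13), the left side of (17) is at most $\lambda$. By (6), the right side is at least $\lambda$. Hence $\Delta_j<0$. ∎

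### B.2 The case $\phi>0$ and $1/2\le\lambda\le\lambda_+$

Put $\kappa=2\lambda-1=-\beta\ge0$. The condition $\lambda\le\lambda_+$ is equivalent to
$$\kappa(1+\phi)\le(1-\lambda)\phi.\tag{18}$$
It implies $\lambda<2/3$, that is, $\lambda>2\kappa$.

All $x_i\ge1$, so $\bar\psi\ge0$. Comparing (1) with (8) gives $\Omega_a\le\Omega$. It is therefore enough to find a target with $\Omega_j>\Omega$.

**Step 1: a bound for each target.** Entropy is at most cross entropy (Gibbs' inequality; Cover and Thomas 2006). Apply this to $H_j(S)$, with the reference distribution that gives $u/Z_j$ to the new form and $(1-u/Z_j)x_i/Z$ to each old form. Since $(Z_j-u)\log\frac{Z_j}{Z_j-u}\le u$, we get
$$\begin{aligned}Z_jH_j(S)&\le\sum_i x_i'\log\frac Z{x_i}+u+u\log\frac{Z_j}u\\&=ZH(S)+dW\big(\log Z-\langle\log x\rangle\big)+u+u\log\frac{Z_j}u .\end{aligned}$$
Combining this with (1), (9) and $Z_j-Z=dW+u=\delta+1$ yields
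$$Z_j(\Omega_j-\Omega)\ge(\delta+1)(\psi_j-\bar\psi)+u\,\Gamma_j,\tag{19}$$
where
$$\Gamma_j=\lambda f(W)-\kappa+(1-\lambda)\phi\langle\log\mu\rangle-\kappa\Big\langle\log\frac{VZ_j}{uZ}\Big\rangle .$$

Define
$$\zeta_j=\frac1u\Big\langle\frac V{\mu^{1+\phi}}\Big\rangle=\frac1{uW}\sum_{i\sim j}\frac{V_i}{\mu_i}.$$
By (18) and Jensen's inequality,
$$\Gamma_j\ge\lambda f(W)-\kappa-\kappa\log(\zeta_jZ_j/Z).$$
Now $Z\ge\sum_{i\sim j}x_i\ge uW\zeta_j$, so
$$\zeta_j\frac{Z_j}Z\le\zeta_j+\frac{dW+u}{uW}\le\zeta_j+1+\frac1W\le e^{\zeta_j}\Big(1+\frac1W\Big).$$
By (6) and $\lambda>2\kappa$, we have $\lambda f(W)-\kappa\log(1+1/W)\ge\lambda$. Since $\lambda-\kappa=1-\lambda$, it follows that
$$\Gamma_j\ge1-\lambda-\kappa\zeta_j.\tag{20}$$

**Step 2: averaging over targets.** Multiply (19) by $y_j/(\delta_j+1)$ and sum over $j$. The terms $y_j(\psi_j-\bar\psi)$ add up to zero. With $c_j=y_ju_j/(\delta_j+1)$, we are left with
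$$\sum_j\frac{y_jZ_j}{\delta_j+1}(\Omega_j-\Omega)\ge(1-\lambda)\sum_jc_j-\kappa\sum_jc_j\zeta_j.\tag{21}$$

The mean value theorem, applied to $d\omega+u=(\omega+1)^{1+\phi}-\omega^{1+\phi}$, gives
$$(1+\phi)v\le d\omega+u\le(1+\phi)u .$$
As $m\ge1$, the quantity $\delta+1=d\omega m+u$ lies between $(1+\phi)v$ and $(1+\phi)um$. Hence
$$c_j\ge\frac{\omega_jv_j}{1+\phi},\qquad c_j\zeta_j=\frac{v_j}{\delta_j+1}\sum_{i\sim j}\frac{V_i}{\mu_i}\le\frac1{1+\phi}\sum_{i\sim j}\frac{V_i}{\mu_i}.$$
Counting links in two ways,
$$\sum_j\sum_{i\sim j}\frac{V_i}{\mu_i}=\sum_iV_i=\sum_j\omega_jv_j .$$
Thus $\sum_jc_j\zeta_j\le\sum_jc_j$. The right side of (21) is then at least $(2-3\lambda)\sum_jc_j>0$. Some target has $\Omega_j>\Omega\ge\Omega_a$, which completes the proof of Theorem 1(i). ∎

## C Skeleta in which the bias collapses

This appendix proves Theorem 1(ii). By Lemma 2, it suffices to find in each case one skeleton with $F_j<0$ for all $j$. A counterpart of degree one is called *private*.

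### C.1 The case $\lambda<\lambda_-$

Take one form with $\mu$ private counterparts. All $\psi_j$ are equal, so $F_j=G_j$.

If $\phi\le1$, let $\mu=1$. Equation (10) gives $G_j=2^{\phi+1}(\lambda\log2-\beta B)$, which is negative for $\lambda<\lambda_-$. This case is the limit of the formula of CF for one-to-one mappings.

If $\phi>1$ and $\lambda<1/2$, let $\mu\to\infty$. Here $W=\mu^\phi$, $x_i=\mu^{1+\phi}$ and $d=2^\phi-1$. By (4), $T\sim d^2\mu^{\phi-1}/2$. The other terms of (10) are $O(\log\mu)$. Since $\beta>0$, we get $G_j\to-\infty$.

### C.2 The case $\lambda_+<\lambda<1$

**Parameters.** Let $\kappa=2\lambda-1>0$. Since (18) fails, we can fix $\eta\in(0,\phi)$ such that
$$c=\tfrac12\big[\kappa(1+\phi-\eta)-(1-\lambda)\phi\big]>0 .$$
Put $\xi=(1+\phi-\eta)/\phi$, and define $\theta$ by
$$\frac{(1-\lambda)\phi(1+\theta)}2=(\lambda+\kappa\phi)\xi+\lambda\phi-c+\frac c{2(1+2\phi)}.\tag{22}$$
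Because $c<\kappa\phi\xi$, the right side exceeds $\lambda\phi>(1-\lambda)\phi$. Hence $\theta>1$.

For an integer $\mu\ge2$, put
$$t=\lceil\mu^\xi\rceil,\qquad\nu=\lceil\mu^\theta\rceil,\qquad P=\lceil\mu^\phi\rceil,\qquad Q=\lceil(\nu/\mu)^\phi\rceil\ge2 .$$
Let $N$ be a multiple of $PQ$. We first let $N\to\infty$ with $\mu$ fixed, and then take $\mu$ large.

**The skeleton.**

1. Take $tP(Q-1)$ disjoint complete bipartite graphs. Each joins $N/P$ forms, called *bridges*, to $\mu-1$ counterparts, called *light*.
2. Give each light counterpart $N-N/P$ further forms of degree one.
3. Divide the $t(Q-1)N$ bridges into $Q$ equal groups. Link each group to its own new counterpart, called *heavy*.
4. Give each heavy counterpart $tN/Q$ further forms, called *anchors*. Give each anchor $\nu-1$ private counterparts.

Light counterparts have degree $N$ and heavy counterparts have degree $tN$. Bridges have degree $\mu$ and anchors have degree $\nu$. All counterparts of the same kind have the same local quantities, which we index by $L$ and $H$ for the light and heavy kinds.

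**Weights.** The following quantities do not depend on $N$, and their asymptotics are for $\mu\to\infty$. We have
$$m_L=1-\frac1P+\frac{\mu^\phi}P\to2,\qquad m_H=\Big(1-\frac1Q\Big)\mu^\phi+\frac{\nu^\phi}Q\sim2\mu^\phi .$$
At a light or heavy counterpart, the conditional probability of the set of bridges tends to $1/2$. The ratio of total heavy weight to total light weight is
$$\frac{Q\,(tN)^{1+\phi}\,m_H}{tP(Q-1)(\mu-1)\,N^{1+\phi}\,m_L}\sim\frac{t^\phi}\mu\sim\mu^{\phi-\eta}.$$
Thus the light share $\pi$ of their combined weight satisfies $\pi\sim\mu^{\eta-\phi}$.

**The limit $N\to\infty$.** Private counterparts have total weight $O(N)$, while $Z$ has order $N^{1+\phi}$. All $\psi_j$ are $O(\log N)$. Hence
$$\bar\psi=\pi\psi_L+(1-\pi)\psi_H+o(1).\tag{23}$$

At a light counterpart, $V_i/v$ equals $1$ for forms of degree one and $\mu-1+t^\phi$ for bridges. At a heavy counterpart, it equals $1+(\mu-1)/t^\phi$ for bridges and tends to $1$ for anchors. So Lemma 3 applies to both kinds, and $\gamma_L$, $\gamma_H$ and $\psi_L-\psi_H$ have finite limits. Denote these limits by $\gamma_L$, $\gamma_H$ and $\tau$. Equations (12) and (23) give
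$$\frac{F_L}{\delta_L}\to(1-\pi)\tau+\frac{1-\lambda+\gamma_L}{1+\phi m_L},\qquad\frac{F_H}{\delta_H}\to-\pi\tau+\frac{1-\lambda+\gamma_H}{1+\phi m_H}.\tag{24}$$

For a private counterpart, $\delta_j>0$ does not depend on $N$. By (10) and $T\le d^2W/2$, the term $G_j$ is bounded above. Moreover,
$$\psi_j=\kappa\phi\log N+O(1),\qquad\bar\psi=(\lambda+\kappa\phi)\log N+O(1),$$
the latter by (11) and (23). Hence $F_j\to-\infty$ for private counterparts.

**The choice of $\mu$.** Let $\ell=\log\mu\to\infty$. Since $t^\phi\sim\mu^{1+\phi-\eta}$ and $\eta<\phi$, the values of $V_i/v$ listed above give
$$\gamma_L=(-c+o(1))\,\ell,\qquad\gamma_H=\Big(\frac{(1-\lambda)\phi(1+\theta)}2+o(1)\Big)\ell .$$
By (11) and (22),
$$\tau=-(\lambda+\kappa\phi)\log t+\lambda\log\frac{m_L}{m_H}-\gamma_L+\gamma_H=\Big(\frac c{2(1+2\phi)}+o(1)\Big)\ell .$$
The two limits in (24) are therefore
$$\Big(-\frac c{2(1+2\phi)}+o(1)\Big)\ell\qquad\text{and}\qquad-\Big(\frac c{2(1+2\phi)}+o(1)\Big)\mu^{\eta-\phi}\ell+O(\mu^{-\phi}\ell).$$
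As $\eta>0$, both are negative for large $\mu$. Fix such a $\mu$ and then take $N$ large. Now $F_j<0$ for all three kinds of counterparts.

### C.3 The case $\lambda=1$

Take the complete bipartite graph with $N$ forms and two counterparts. Then $\psi_j=\bar\psi$, $m_j=2^\phi$ and $\gamma_j=-\log2$. By (12), $F_j<0$ for large $N$. This completes the proof of Theorem 1(ii). ∎

## D Skeleta in which the bias holds at few or at all counterparts

This appendix proves Theorem 2.

### D.1 All counterparts but one

Fix $k$ such that $q=2^{1+\phi}/(k+2^{1+\phi})<\varepsilon$. Take $k$ forms with $\mu$ private counterparts each. Add a separate counterpart $r_*$ linked to $2\mu$ forms of degree one. Then $Z=(k+2^{1+\phi})\mu^{1+\phi}$, and $r_*$ has probability $q$.

For a private counterpart $r_j$, we have $\psi_j=-\beta(1+\phi)\log\mu$, whereas $\psi_*=(\lambda-\beta\phi)\log(2\mu)$. Thus
$$\psi_*-\psi_j=(1-\lambda)\log\mu+(\lambda-\beta\phi)\log2 .$$
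If $\mu\ge2^{1+\phi}$, this is at least $\log2$ at $\lambda=0$ and at $\lambda=1$, and hence on all of $[0,1]$. It follows that $\psi_j-\bar\psi\le-q\log2$.

Divide (2) by $\delta=(2^\phi-1)(\mu^\phi+1)$. By (4) and (10), the terms $\bar\psi/(Z+1)$, $G_j/\delta$ and $D(Z_j,Z+1)/\delta$ are all $O(\mu^{-\phi}\log\mu+\mu^{-1})$, uniformly in $\lambda$. Hence
$$-Z_j\Delta_j/\delta\le-q\log2+o(1)\qquad(\mu\to\infty).$$
For large $\mu$, the bias is reversed at every private counterpart for all $\lambda$. ∎

### D.2 All counterparts

In the skeleton of Theorem 2(ii), we have $x_i=v$, $T=\omega D(u,v)$ and $\psi_j=\bar\psi$. Equation (3) gives
$$F_j=G_j=\lambda\big(uf(\omega)+\log\omega\big)+\beta J,\qquad J=v-1-\log v-(\omega+1)D(u,v).$$
Since $\Delta_j$ is affine in $\lambda$, it suffices to consider $\lambda=0$ and $\lambda=1$.

By (4), $(\omega+1)D(u,v)=O(v/\omega)$, so $J>0$ for large $\omega$. This gives $F_j>0$ at $\lambda=0$. At $\lambda=1$, we have $F_j>0$ because $J<v<uf(\omega)$. Lemma 2 now proves the claim for large $k$.

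Finally, let $\phi=1$, $\omega\ge3$ and $k\ge1$. Then $Z=k\omega^2$, $\delta=2\omega\le Z+1$ and
$$\omega-1>J\ge\omega-1-\log\omega-\frac{\omega+1}{2\omega}>0 .$$
At $\lambda=0$ we have $\bar\psi=-\log\omega$. Equations (2) and (4) give
$$-Z_j\Delta_j\ge J+\frac\delta{Z+1}\Big(\frac\delta3-\log\omega\Big)>0 .$$
At $\lambda=1$ we have $\bar\psi\ge0$ and $G_j\ge\omega+1-J>2$, while $D(Z_j,Z+1)\le\delta^2/(2(Z+1))<2$. Equation (2) again gives $\Delta_j<0$. ∎
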